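\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bK}{\mathbf{K}}

\title{A short proof of the risk bound for centered random forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A centered random forest averages trees that repeatedly halve their nodes along randomly chosen features. Klusowski showed that, for a Lipschitz regression function of $S$ features and suitable split probabilities, its mean squared prediction error is $O((n(\log n)^{(S-1)/2})^{-\frac{1}{S\log 2+1}})$. We give a short, self-contained proof of his finite-sample theorem, for arbitrary split probabilities and with smaller constants. The proof averages one inequality for a pair of fixed histograms. Replacing the split counts of just one of the two by independent Poisson variables turns the only difficult average into a product of geometric series. The argument also accounts for an empty-leaf cross term that the original proof omits. We close with lower bounds of nearly the same order.
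\end{abstract}

\section{Introduction}

Random forests \cite{breiman2001} predict by averaging many randomized decision trees. One of the few settings in which the benefit of averaging can be quantified is the \emph{centered random forest} of Breiman \cite{breiman2004} and Biau \cite{biau2012}, whose trees are grown without looking at the data. This paper simplifies the proof of Klusowski's risk bound for that model \cite[Theorem 2]{klusowski}.

We observe i.i.d.\ copies $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ of a pair $(\bX,Y)$. The risk of a predictor $\widehat Y$ is $\E[(\widehat Y(\bX)-f(\bX))^2]$, where $f(\bx)=\E[Y\mid\bX=\bx]$ and $\bX$ is independent of the sample. The hypotheses are those of \cite{klusowski}.

\begin{assumption}\label{ass:data}
The input $\bX$ is uniform on $[0,1]^d$, and the noise $\varepsilon=Y-f(\bX)$ satisfies $\E[\varepsilon^2\mid\bX]=\sigma^2<\infty$.
\end{assumption}

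\begin{assumption}\label{ass:function}
We have $|f|\le B$ and $\|\partial_jf\|_\infty\le L$ for $j=1,\dots,d$.
\end{assumption}

Let $\calS$ be the set of features on which $f$ depends, and let $S=\#\calS$. When the splits are spread evenly over $\calS$, Biau obtained the rate $n^{-1/(S(4/3)\log2+1)}$. Klusowski's theorem improves this to
\begin{equation}\label{eq:rate}
O\big((n\log^{(S-1)/2}n)^{-\alpha_S}\big),\qquad
\alpha_S=\frac{2\log_2(1-S^{-1}/2)}{2\log_2(1-S^{-1}/2)-1}\ge\frac1{S\log2+1}.
\end{equation}
Most of his proof concerns the estimation error. It takes from Biau a bound in terms of the overlap of two leaves. It then sums over the signed differences of two multinomial vectors, bounds each probability by the mass at a mode, applies Stirling's formula to every factorial in that mass, and cites a result on the location of multinomial modes.

\paragraph{New contributions.}
\begin{enumerate}[(a)]
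\item We remove the analysis of the multinomial mass function. At depth $m$, the split counts of one tree can be made independent at the cost of a factor $e\sqrt m$. Each feature that can be split then contributes a one-dimensional factor of order $m^{-1/2}$. This gives the logarithm in \eqref{eq:rate} in a single display, \eqref{eq:poisson}.
\item All three terms of the risk bound come from one inequality for two fixed histograms (Theorem~\ref{thm:pair}). Its proof uses no earlier result on forests. It covers the case in which one leaf is empty and the other is not, which is missing from \cite{klusowski}.
\item Separately from the main proof, we show that the estimation error bound has the right order and that the exponent $\alpha_S$ is optimal.
\end{enumerate}
We do not treat the companion result of \cite{klusowski} on median forests.

\paragraph{Related results.}
Comparing two independent trees through their overlap goes back to \cite{breiman2004,biau2012}, and \eqref{eq:noise} below is a shortened form of Biau's leave-one-out computation. Averaging the side lengths before squaring, which produces $\alpha_S$, is Klusowski's idea, and the overlap formula \eqref{eq:overlap} is in his paper. The description of the forest by regular grids appears for kernel forests in \cite{scornet,iakovidis}.

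Several later papers study the overlap when the split probabilities are uniform. Arnould, Boyer and Scornet \cite{arnould} bound it with an extra factor $(\log m)^d$. Mayala et al.\ \cite{mayala} find the asymptotic variance of subsampled centered forests, and Neumeyer, Rabe and Trabs \cite{neumeyer} give risk bounds and confidence bands for them. Mei et al.\ \cite{mei} analyze similar two-tree quantities for other split rules.

Passing from multinomial to Poisson counts at cost $e\sqrt m$ is a standard device for balls and bins \cite[Section 5.4]{mu}, and Lemma~\ref{lmm:poisson} uses a case of the Stein--Chen identity \cite{chen}. A comment in the arXiv source file of \cite{klusowski} considers trees of Poisson size in order to gain independence, and rejects them because the resulting forest has a larger risk. Here the forest is unchanged, and Poisson variables enter only through an inequality.

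\paragraph{Organization.}
Section~\ref{sec:forests} writes the forest as a mixture of histograms, and Section~\ref{sec:main} proves the risk bound. Section~\ref{sec:tight} contains the lower bounds. Appendix~\ref{app} verifies two standard facts about a single Poisson variable.

\section{Random forests}\label{sec:forests}

Fix $k_n>1$ and a probability vector $(p_j)_{1\le j\le d}$. If this vector is computed from an independent sample, all statements are conditional on it. Put
\[
m=\lceil\log_2k_n\rceil,\qquad q=2^{-m}\ge\frac1{2k_n},\qquad
\calP=\{j:p_j\ne0\},\qquad d_0=\#\calP .
\]

\paragraph{Centered random forest.}
\begin{enumerate}[(i)]
\item Starting from $[0,1]^d$, halve every node for $m$ generations. Each node independently chooses to be halved along feature $j$ with probability $p_j$.
\item If $\bt$ is the leaf containing $\bx$, the tree predicts $\sum_iW_i(\bt)Y_i$, where
\[
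W_i(\bt)=\frac{\mathbf 1\{\bX_i\in\bt\}}{\#\{\ell:\bX_\ell\in\bt\}}\qquad(0/0=0).
\]
\item The forest prediction $\widehat Y(\bx)$ is the expectation of the tree prediction over the choices in (i).
\end{enumerate}
We ignore the boundaries of dyadic boxes, which form a null set. A box is \emph{empty} if it contains no $\bX_i$.

A \emph{shape} is a vector $\bu$ of $d$ nonnegative integers with sum $m$. It defines a regular grid whose cells have sides $2^{-u_1},\dots,2^{-u_d}$ and volume $q$. Let $\widehat Y_\bu$ be the histogram predictor obtained by using these cells in (ii). For every $\bx$, the numbers of splits along the $d$ features on the path to $\bx$ form a multinomial vector $\bK$ with $m$ trials and probabilities $(p_j)$. The leaf of $\bx$ is its cell in the grid of shape $\bK$. Hence
\begin{equation}\label{eq:mixture}
\widehat Y(\bx)=\sum_\bu\Prob(\bK=\bu)\,\widehat Y_\bu(\bx),
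\end{equation}
with weights that do not depend on $\bx$.

For two shapes $\bu,\bu'$, let $\bt,\bt'$ be the cells containing $\bX$, and set
\[
D=\sum_{j=1}^d\|\partial_jf\|_\infty2^{-u_j},\qquad
D'=\sum_{j=1}^d\|\partial_jf\|_\infty2^{-u'_j},\qquad
r=\prod_{j=1}^d2^{-|u_j-u'_j|/2}.
\]
Then $f$ varies by at most $D$ on $\bt$ and by at most $D'$ on $\bt'$. Since $2\max\{u_j,u_j'\}=u_j+u_j'+|u_j-u_j'|$, the volume of the overlap is
\begin{equation}\label{eq:overlap}
\lambda(\bt\cap\bt')=\prod_{j=1}^d2^{-\max\{u_j,u'_j\}}=rq .
\end{equation}

\section{Main results}\label{sec:main}

By \eqref{eq:mixture}, the squared error of the forest is an average of products of two histogram errors. We first bound one such product.

\begin{theorem}[Two histograms]\label{thm:pair}
Under Assumptions~\ref{ass:data} and~\ref{ass:function}, for any shapes $\bu,\bu'$,
\[
\E\big[(\widehat Y_\bu(\bX)-f(\bX))(\widehat Y_{\bu'}(\bX)-f(\bX))\big]
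\le DD'+\frac{2\sigma^2r}{nq}+B^2(1-q)^n .
\]
\end{theorem}

\begin{proof}
Write $W_i=W_i(\bt)$ and $b=\sum_iW_if(\bX_i)-f(\bX)$, and use primes for $\bt'$. Given all the inputs, the noise variables are independent and centered. The left side therefore equals
\[
\E[bb']+n\sigma^2\,\E[W_1W_1'].
\]

\emph{Estimation error.} Let $M,M'$ count the points $\bX_2,\dots,\bX_n$ in $\bt,\bt'$. Both are $\Bin(n-1,q)$. By \eqref{eq:overlap}, Cauchy--Schwarz and $M+2\le2(M+1)$,
\begin{equation}\label{eq:noise}
\E[W_1W_1']=\E\frac{rq}{(M+1)(M'+1)}\le\E\frac{2rq}{(M+1)(M+2)}\le\frac{2r}{n(n+1)q}.
\end{equation}
The last step is the binomial theorem, since $\frac1{(z+1)(z+2)}\binom{n-1}{z}=\frac1{n(n+1)}\binom{n+1}{z+2}$.

\emph{Approximation error.} Each cell is empty with probability $\delta=(1-q)^n$. If neither is empty then $bb'\le DD'$, and if both are then $bb'\le B^2$. Given $\bX$, the events ``only $\bt'$ is empty'' and ``only $\bt$ is empty'' have the same constant probability $h=\delta-(1-(2-r)q)^n$. Let $a$ and $a'$ be the respective conditional means of $bb'$ on these events (zero if $h=0$). Then
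\[
\E[bb']\le(1-h)DD'+(\delta-h)B^2+h(a+a').
\]
If $\bu=\bu'$ then $h=0$ and we are done. Otherwise $r\le1/2$, and it suffices to show that $a+a'\le B^2+DD'$.

\emph{Exactly one empty cell.} Let $f_A$ be the mean of $f$ over a set $A$, and put $v(A)=\E[f(\bX)(f(\bX)-f_A)]$. When only $\bt'$ is empty, the sample points in $\bt$ are uniform on $\bt\setminus\bt'$, so $a=v(\bt\setminus\bt')$. When $A$ is the cell of $\bX$ in a fixed partition, as $\bt$ and $\bt\cap\bt'$ are, $v(A)$ is the average variance of $f$ within a cell. Since $f_\bt=rf_{\bt\cap\bt'}+(1-r)f_{\bt\setminus\bt'}$, we get
\[
(1-r)a=v(\bt)-r\,v(\bt\cap\bt')\le v(\bt)\le\min\{B^2,D^2/4\}.
\]
In particular $a\le D^2/2$, and likewise $a'\le D'^2/2$. By symmetry assume $D'\le D$. Also $rD\le D'$, because $r=\lambda(\bt\cap\bt')/\lambda(\bt)\le2^{u_j-u'_j}$ for each $j$. Thus
\[
a+a'=(1-r)a+ra+a'\le B^2+\tfrac12rD^2+\tfrac12D'^2\le B^2+DD'.\qedhere
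\]
\end{proof}

\begin{remark}
The last paragraph serves only to obtain the coefficient $1$ of $B^2$ stated in \cite{klusowski}. For the rate it can be skipped: $bb'\le2B^2$ whenever a cell is empty, so $\E[bb']\le DD'+4B^2\delta$ at once. The proof of \cite[Theorem 1]{klusowski} drops the cross term corresponding to $h(a+a')$. That term vanishes for one tree but need not vanish for a forest. For example, $a+a'=1/6$ for $f(\bx)=x^{(1)}$ and the shapes $(0,1)$ and $(1,0)$.
\end{remark}

\subsection{Centered random forests}

Averaging over the two shapes gives the main theorem. The bound in \cite[Theorem 2]{klusowski} is \eqref{eq:main} with $12$ in place of $11$ and $8^{d_0}$ in place of $3^{d_0}$.

\begin{theorem}[Centered random forests]\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:function},
\begin{equation}\label{eq:main}
\begin{split}
\E[(\widehat Y(\bX)-f(\bX))^2]\le{}&S\sum_{j=1}^d\|\partial_jf\|_\infty^2\,k_n^{2\log_2(1-p_j/2)}\\
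&+\frac{11\sigma^2k_n}{n}\,\frac{3^{d_0}}{\sqrt{\prod_{j\in\calP}p_j\times\log_2^{d_0-1}k_n}}+B^2e^{-n/(2k_n)}.
\end{split}
\end{equation}
Consequently, suppose $\calS\subseteq\calP$, fix $p=\min_{j\in\calP}p_j$, and put
\[
\alpha=\frac{2\log_2(1-p/2)}{2\log_2(1-p/2)-1},\qquad\nu=n(\log_2n)^{(d_0-1)/2}.
\]
If $k_n\asymp\nu^{1-\alpha}$, the risk is at most $C\nu^{-\alpha}$ for $n\ge2$. Given $p$ and the constants in $\asymp$, the constant $C$ depends only on $B,S,d,L$ and $\sigma^2$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:pair} to independent multinomial shapes $\bK,\bK'$. By \eqref{eq:mixture} and the independence of $D$ and $D'$,
\[
\E[(\widehat Y(\bX)-f(\bX))^2]\le(\E D)^2+\frac{4\sigma^2k_n}{n}\,\E r+B^2e^{-n/(2k_n)}.
\]
Since $\E2^{-K_j}=(1-p_j/2)^m\le k_n^{\log_2(1-p_j/2)}$, Cauchy--Schwarz over $\calS$ bounds $(\E D)^2$ by the first term of \eqref{eq:main}.

To bound $\E r$, take independent Poisson variables $Z_j$ with means $mp_j$. Given $\sum_jZ_j=m$, they have the law of $\bK'$. By Lemma~\ref{lmm:poisson}, this event has probability at least $1/(e\sqrt m)$, and for $j\in\calP$ no value of $Z_j$ has probability above $1/(2\sqrt{mp_j})$. So for every possible value $\bu$ of $\bK$,
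\begin{equation}\label{eq:poisson}
\E[r\mid\bK=\bu]\le e\sqrt m\prod_{j\in\calP}\E\,2^{-|u_j-Z_j|/2}\le e\sqrt m\prod_{j\in\calP}\frac3{\sqrt{mp_j}},
\end{equation}
where we used $\sum_{z\in\mathbb Z}2^{-|z|/2}=3+2\sqrt2<6$. As $4e<11$ and $m\ge\log_2k_n$, this proves \eqref{eq:main}.

For the rate, note that $2\log_2(1-p/2)=-\alpha/(1-\alpha)$ and $m\asymp\log n$. Hence $(\E D)^2=O(\nu^{-\alpha})$ and $(k_n/n)\,\E r=O(k_n/\nu)=O(\nu^{-\alpha})$. The last term is of smaller order, because $n/k_n$ grows faster than $n^{\alpha/2}$.
\end{proof}

\begin{remark}
Taking $p_j=1/S$ on $\calS$ gives \eqref{eq:rate}, and taking $d_0=d$ gives the rate in \cite[Theorem 2]{klusowski}. That statement defines $p$ as the minimum over all $j$. If some $p_j=0$, it asserts only that the risk is bounded. This holds because the weights are nonnegative with sum at most one, so the risk never exceeds $4B^2+\sigma^2$.
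\end{remark}

\begin{remark}
Two choices keep \eqref{eq:poisson} from losing a power of $m$. First, only one shape is replaced by Poisson counts, since replacing both would cost a second factor $\sqrt m$. Second, $r$ is written symmetrically. On shapes it also equals $\prod_j2^{-\max\{u_j'-u_j,0\}}$, but those factors are not summable over $u_j'\in\mathbb Z$. Table~\ref{tab} compares the two proofs.
\end{remark}

\begin{table}[h]
\centering\small
\begin{tabular}{p{2.8cm}p{5.8cm}p{4.6cm}}
\toprule
Step & In \cite{klusowski} & Here\\
\midrule
Noise to overlap & cited from \cite[Section 5.2]{biau2012} & the line \eqref{eq:noise}\\
Mean overlap & signed differences, Stirling's formula in each coordinate, location of the multinomial mode & the line \eqref{eq:poisson}, with two scalar Poisson bounds\\
One empty leaf & omitted & included\\
Constant & $12\cdot8^{d_0}$ & $11\cdot3^{d_0}$\\
\bottomrule
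\end{tabular}
\caption{The two proofs of the risk bound.}\label{tab}
\end{table}

\section{Tightness of bounds}\label{sec:tight}

This section is not needed for Theorem~\ref{thm:main}. Let $\overline Y(\bX)=\E[\widehat Y(\bX)\mid\bX,\bX_1,\dots,\bX_n]$. The risk is the sum of the approximation error $\E[(\overline Y(\bX)-f(\bX))^2]$ and the estimation error $\E[(\widehat Y(\bX)-\overline Y(\bX))^2]$. We bound both from below using a consequence of Cauchy--Schwarz: for i.i.d.\ discrete $T,T'$ and a nonempty finite set $A$,
\begin{equation}\label{eq:collision}
\Prob(T=T')\ge\Prob(T\in A)^2/\#A .
\end{equation}

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{ass:data}, if $f(\bx)=\sum_j\beta_jx^{(j)}$, then
\[
\E[(\overline Y(\bX)-f(\bX))^2]\ge\frac1{64\sqrt m}\sum_{j=1}^d\beta_j^2(1-p_j/2)^{2m}.
\]
\end{theorem}

\begin{proof}
As in \cite{klusowski}, we use binary digits. Write $X^{(j)}=\frac12+\sum_{i\ge1}2^{-i-1}R_{ji}$ with independent uniform signs $R_{ji}$. Averaging over the cell of shape $\bu$ keeps exactly the signs with $i\le u_j$. So the coefficient of $R_{ji}$ in $f(\bX)-\E[\overline Y(\bX)\mid\bX]$ is $\beta_j2^{-i-1}(1-(1-\delta)\Prob(K_j\ge i))$, where $\delta=(1-q)^n$. By the inequalities of Jensen and Bessel, the approximation error is at least
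\begin{equation}\label{eq:linear}
\begin{split}
\sum_j\beta_j^2\sum_{i\ge1}4^{-i-1}\Prob(K_j<i)^2
&=\frac1{12}\sum_j\beta_j^2\,\E\,4^{-\max\{K_j,K_j'\}}\\
&=\frac1{12}\sum_j\beta_j^2(1-p_j/2)^{2m}\,\E\,2^{-|T_j-T_j'|}.
\end{split}
\end{equation}
Here $T_j,T_j'$ are independent $\Bin(m,p_j/(2-p_j))$ variables, and we used $2^{-z}\Prob(K_j=z)=(1-p_j/2)^m\Prob(T_j=z)$. (This change of measure also appears in \cite{mei}.) At most $3\sqrt m$ integers lie within $\sqrt m$ of $\E T_j$, and by Chebyshev's inequality they carry probability at least $3/4$. Now \eqref{eq:collision} gives $\Prob(T_j=T_j')\ge3/(16\sqrt m)$.
\end{proof}

\begin{remark}
A bound of this form without the factor $m^{-1/2}$ is stated in \cite[Theorem 4]{klusowski}, but it cannot hold at all depths. For fixed $m$ and $n\to\infty$, the approximation error converges to \eqref{eq:linear}, by the law of large numbers and bounded convergence. If $0<p_j<1$, then $\E\,2^{-|T_j-T_j'|}\to0$ as $m\to\infty$.
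\end{remark}

The next bound matches the second term of \eqref{eq:main} up to a factor depending only on $d_0$. The corresponding bound in \cite[Theorem 5]{klusowski} lacks the square root in the denominator.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:data}, if $2^m\le n$ and $mp_j\ge1$ for all $j\in\calP$, then
\[
\E[(\widehat Y(\bX)-\overline Y(\bX))^2]\ge\frac{\sigma^22^m}{4n}\,\frac{(4\sqrt{d_0})^{-d_0}}{\sqrt{\prod_{j\in\calP}p_j\times m^{d_0-1}}}.
\]
\end{theorem}

\begin{proof}
The left side is the average of $n\sigma^2\E[W_1W_1']\ge0$ over $\bK,\bK'$. When $\bK=\bK'$, the equality in \eqref{eq:noise} and Jensen's inequality give $n\E[W_1W_1']\ge nq/(1+nq)^2\ge1/(4nq)$. It remains to bound $\Prob(\bK=\bK')$.

Let $A$ be the set of shapes with $|u_j-mp_j|\le\sqrt{2d_0mp_j}$ for all $j$. Chebyshev's inequality and a union bound give $\Prob(\bK\in A)\ge1/2$. Choose $j_0$ with $p_{j_0}\ge1/d_0$. A shape is determined by its other coordinates, so $\#A\le\prod_{j\in\calP\setminus\{j_0\}}4\sqrt{d_0mp_j}$. The claim follows from \eqref{eq:collision}.
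\end{proof}

Theorem~\ref{thm:lower} shows that $p$ must be held fixed in Theorem~\ref{thm:main}, since any valid $C$ is at least a constant multiple of $\sigma^2\prod_{j\in\calP}p_j^{-1/2}$.

Finally, let $f$ be linear and nonzero, $\sigma>0$, and $p_j=1/S$ on $\calS$. The risk dominates the geometric mean of the two lower bounds with weights $1-\alpha_S$ and $\alpha_S$, in which the powers of $2^m$ cancel. At every depth $S\le m\le\log_2n$, the risk is therefore at least a constant multiple of
\[
(n\log^{(S-1)/2}n)^{-\alpha_S}\,(\log n)^{-(1-\alpha_S)/2}.
\]
Thus no such depth improves the exponent in \eqref{eq:rate}.

\appendix
\section{Supplementary results}\label{app}

\begin{lemma}\label{lmm:poisson}
Let $Z$ be Poisson with mean $\mu>0$. Then $\Prob(Z=z)\le1/(2\sqrt\mu)$ for every $z$. If $\mu=m$ is an integer, then $\Prob(Z=m)\ge1/(e\sqrt m)$.
\end{lemma}

\begin{proof}
Since $i\,\Prob(Z=i)=\mu\,\Prob(Z=i-1)$, telescoping gives
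\[
\mu\,\Prob(Z=z)=\E[(Z-\mu)\mathbf 1\{Z>z\}]\le\tfrac12\E|Z-\mu|\le\tfrac12\sqrt\mu .
\]
The second claim is equivalent to $\log m!-\frac12\log m\le\int_1^m\log x\,dx$. This holds because the trapezoid rule underestimates the integral of a concave function.
\end{proof}

\begin{thebibliography}{99}

\bibitem{arnould} L.~Arnould, C.~Boyer and E.~Scornet. Is interpolation benign for random forest regression? arXiv:2202.03688, 2022.

\bibitem{biau2012} G.~Biau. Analysis of a random forests model. \emph{Journal of Machine Learning Research}, 13:1063--1095, 2012.

\bibitem{breiman2001} L.~Breiman. Random forests. \emph{Machine Learning}, 45:5--32, 2001.

\bibitem{breiman2004} L.~Breiman. Consistency for a simple model of random forests. Technical Report 670, University of California, Berkeley, 2004.

\bibitem{chen} L.~H.~Y.~Chen. Poisson approximation for dependent trials. \emph{Annals of Probability}, 3:534--545, 1975.

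\bibitem{iakovidis} I.~Iakovidis and N.~Arcozzi. A simplified directional KeRF algorithm. arXiv:2407.04042, 2024.

\bibitem{klusowski} J.~M.~Klusowski. Sharp analysis of a simple model for random forests. \emph{AISTATS}, 2021. Numbering follows arXiv:1805.02587.

\bibitem{mayala} M.~Mayala, E.~Scornet, C.~Tillier and O.~Wintenberger. Asymptotic normality of infinite centered random forests: application to imbalanced classification. arXiv:2506.08548, 2025.

\bibitem{mei} T.~Mei, Y.~Fan, M.~Leng and J.~Lv. CART random forests as sequential allocation over random opportunity sets: a stochastic-control theory of ensemble risk. arXiv:2605.26675, 2026.

\bibitem{mu} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem{neumeyer} N.~Neumeyer, J.~Rabe and M.~Trabs. Asymptotic confidence bands for centered purely random forests. arXiv:2511.13199, 2025.

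\bibitem{scornet} E.~Scornet. Random forests and kernel methods. \emph{IEEE Transactions on Information Theory}, 62:1485--1500, 2016.

\end{thebibliography}
\end{document}
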